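# When Is Noise-Augmented Training Needed for Randomized Smoothing? An Exact Label-Free Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing is normally applied to a classifier trained with the same Gaussian noise that is used for certification. Pal and Sulam asked for which data distributions such training is needed, and whether this can be decided beforehand. We answer this for every input density in every dimension, in the worst case over labels that remain predictable under the noise. Call a noisy input *uncovered* if it is atypical for the training distribution, and *irreversible* if further noise makes its likelihood collapse. In the small-error limit and at almost every noise level, the largest error caused by absent or mismatched augmentation equals the probability of being uncovered or irreversible. The mass that is covered but irreversible gives the largest unavoidable conflict between accuracy at the two noise levels. Both identities follow from non-asymptotic, dimension-free bounds. In particular, neither a large distance between decision regions nor the absence of distribution shift makes augmentation dispensable. Our main tool is a pathwise form of the concavity of entropy along the heat flow.

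## 1 Introduction

Small perturbations of an input can change the prediction of an accurate classifier (Szegedy et al., 2014). Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) defends against them by letting a base classifier vote on noisy copies of the input. Its certificate is valid for any base classifier, but useful only if the votes are correct. The base classifier is therefore usually trained on noisy data.

Pal and Sulam (2023) asked why this step helps, how the outcome depends on the training noise, and whether one can tell in advance that a distribution needs it. They introduced the *interference distance* between regions of one class. They constructed a family with large interference distance on which augmentation hurts, and a family with small interference distance on which it helps. A criterion for arbitrary distributions remained open.

The usual informal explanation is distribution shift: a classifier trained on clean inputs has never seen noisy ones. We show that there is exactly one further mechanism. Noise can move each input steadily across decision boundaries while leaving the input distribution almost unchanged. This is possible when an observer, shown a point and a noisier copy of it, can tell which came first.

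Our contributions are as follows.

1. We prove that any classifier accurate at one noise level is accurate at another on the covered and reversible inputs, provided the task is solvable at both levels.
2. We prove a matching converse for every input density. A single labeling makes matched training succeed, and unmatched training fail on essentially all the remaining inputs. This gives an exact formula for the worst-case benefit of augmentation.
3. We determine in the same way the worst-case conflict between clean and noisy accuracy.
4. We identify the margin above which augmentation is unnecessary. If noise of standard deviation $\beta$ steadily lowers the log-likelihood by an amount of order $K$, this margin has order $\beta\sqrt K$.

Section 2 fixes notation. Section 3 presents the main results, and Section 4 gives their quantitative forms. Sections 5 and 6 discuss related work and limitations. The proofs are in the appendices.

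## 2 Preliminaries and Setup

The input $X$ has an arbitrary density $p$ on $\mathbb R^d$. A *task* is a joint law of $X$ and a label $Y\in\{0,1\}$ with this marginal. A classifier is a measurable map $\mathbb R^d\to\{0,1\}$.

Let $B$ be an independent standard Brownian motion and put $X_t=X+B_t$. Write $\gamma_t$ for the density of $B_t$, $P_tu=u*\gamma_t$, and $p_t=P_tp$. Let $p_{t,k}$ be the density of $X_t$ on the event $Y=k$, so that $p_t=p_{t,0}+p_{t,1}$. The noisy risk and its minimum are
$$N_t(f)=\mathbb P(f(X_t)\ne Y),\qquad N_t^*=\int\min(p_{t,0},p_{t,1}).$$
As in Pal and Sulam, $\alpha\ge0$ is the training noise level and $\beta>0$ is the smoothing noise level. We set $a=\alpha^2$ and $b=\beta^2$, and assume $a\ne b$. Training without augmentation is the case $a=0$.

Let $e_f=\mathbb P(f(X_b)\ne Y\mid X,Y)$ be the fraction of wrong votes, and let $\Phi$ be the standard Gaussian CDF. If $e_f<1/2$, the smoothed classifier is correct with certified radius $-\beta\Phi^{-1}(e_f)$ (Cohen et al., 2019). Its certified risk at radius $z\beta$, for $z\ge0$, is
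$$R_z(f)=\mathbb P\big(e_f\ge\Phi(-z)\big)\le N_b(f)/\Phi(-z).\tag{1}$$
Thus $R_0$ is the benign risk of the smoothed classifier, with ties counted as errors. If $N_b(f)\to1$, then $R_0(f)\to1$.

We study two quantities, in which the suprema run over tasks with marginal $p$ and, for $W$, over classifiers $f$:
$$W(\delta)=\sup\{N_b(f):\ N_a(f)\le\delta,\ N_b^*\le\delta\},$$
$$V(\delta)=\sup\Big\{\inf_F\,[N_a(F)+N_b(F)]:\ N_a^*\le\delta,\ N_b^*\le\delta\Big\}.$$
The first measures how badly a successfully trained classifier can vote when matched training would have reached error $\delta$. Up to $\delta$, it is the largest possible benefit of matched training. The second measures the unavoidable conflict between the two noise levels.

**Definition 2.1.** The *coverage* and *reversibility* of $y\in\mathbb R^d$ are
$$c(y)=\min\Big\{1,\frac{p_a(y)}{p_b(y)}\Big\},\qquad r(y)=\mathbb E\min\Big\{1,\frac{p_b(y+B_b)}{p_b(y)}\Big\}.$$
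For $0<\tau<1$, put $U_\tau=\{y:c(y)r(y)\le\tau\}$ and
$$w(\tau)=\mathbb P(X_b\in U_\tau),\qquad v(\tau)=\mathbb E\big[c(X_b)\,\mathbf 1\{r(X_b)\le\tau\}\big].$$

None of these involves labels. The number $r(y)$ is the probability that a Metropolis step for $p_b$, with the smoothing noise as proposal, is accepted at $y$.

We also use the log-likelihood along the noise path and its drop:
$$L_t=\log p_t(X_t),\qquad D(s,t)=L_s-L_t\quad(s\le t).$$
A labeling $\chi$ has *margin* $\rho$ at $x$ if it is constant on the open ball of radius $\rho$ about $x$.

## 3 Main Results

An exact statement requires a limit, so we consider a sequence of densities. Their dimensions are unrestricted.

**Theorem 3.1 (When augmentation is needed).** *Every sequence of densities has a subsequence along which, for almost every $\beta>0$ and every $\alpha\ne\beta$,*
$$\lim_{\delta\downarrow0}\limsup_n W_n(\delta)=\lim_{\tau\downarrow0}\limsup_n w_n(\tau),\qquad \lim_{\delta\downarrow0}\limsup_n V_n(\delta)=\lim_{\tau\downarrow0}\limsup_n v_n(\tau).$$
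*The inequalities "$\le$" hold for every $\beta$, without passing to a subsequence.*

The theorem sorts noisy inputs into three kinds.

| Noisy input | Can unmatched training fail there? | Can one classifier always serve both noise levels? |
|---|---|---|
| Covered and reversible | No | Yes |
| Uncovered | Yes | Yes |
| Covered and irreversible | Yes | No |

The second row is ordinary distribution shift. The third row cannot be detected by comparing the training and test input distributions. Since $r$ does not depend on $\alpha$, no mismatched choice of $\alpha$ makes irreversible inputs safe.

The next result gives the length scale against which the geometry of the classes should be measured.

**Theorem 3.2 (The critical margin).** *Fix $\beta>0$ and $M\ge1$. Consider a sequence of densities and numbers $K_n\to\infty$ such that, with probability tending to one,*
$$D(0,b)\le MK_n\quad\text{and}\quad D(3b/2,2b)\ge K_n/M.$$
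*Consider labels $Y=\chi_n(X)$ that have margin $\rho_n$ at $X$ with probability tending to one.*

1. *If $\rho_n/(\beta\sqrt{K_n})\to\infty$, every such sequence of labelings has $N_b(\chi_n)\to0$.*
2. *If $\rho_n/(\beta\sqrt{K_n})\to0$, some such sequence has $N_b^*\to0$ and $N_b(\chi_n)\to1$.*

In the first case, smoothing the clean Bayes classifier succeeds. In the second, its benign risk tends to one, while matched training has vanishing certified risk at every fixed radius. The margin in the second case can be arbitrarily large compared with $\beta$.

## 4 Detailed Results

### 4.1 Reversible Regime

Our upper bound allows label noise and imperfect training.

**Theorem 4.1.** *Let $\kappa=\min\{1/2,\ b/|a-b|\}$. For every task and every classifier $f$,*
$$\mathbb E\big[c(X_b)\,r(X_b)\,\mathbf 1\{f(X_b)\ne Y\}\big]\le N_a(f)+2\big(N^*_{\max(a,b)}\big)^{\kappa}.$$

For densities that vary slowly there is also a linear bound.

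**Proposition 4.2.** *If $f_0$ is a Bayes classifier for the clean data, then for every $M\ge1$,*
$$N_b(f_0)\le(1+2M)N_b^*+\mathbb P\big(p(X_b)<p(X)/M\big).$$

Pal and Sulam model augmented training by convolving $\mathbb P(Y=1\mid X=x)$ with the noise, which gives the noisy posterior when $p$ is flat. For $p$ uniform on a domain $\mathcal X$, the proposition gives
$$N_b(f_0)\le3N_b^*+\mathbb P(X_b\notin\mathcal X).$$
Apart from boundary effects, Gaussian augmentation then improves the noisy risk by at most a factor of three, whatever the interference distance.

A large margin also suffices, if it is large relative to the drop in likelihood.

**Proposition 4.3.** *For every labeling $\chi$ and all $\rho,K>0$,*
$$\mathbb P\big(\chi\text{ has margin }\rho\text{ at }X,\ \chi(X_b)\ne\chi(X),\ D(0,b)\le K\big)\le\exp\Big(\frac K2-\frac{\rho^2}{2b}\Big).$$

### 4.2 Irreversible Regime

**An example without distribution shift.** Let $\beta=1$, $X\sim\mathcal N(0,d^{2/3}I_d)$ and $\zeta=d^{1/6}/2$. Label concentric shells by $\chi(x)=\lfloor|x|/\zeta\rfloor\bmod2$. Distinct positive regions are at distance at least $\zeta\to\infty$. Also $\mathrm{KL}(p_1\Vert p)\le d^{-1/3}/4$, so the clean and noisy input distributions are asymptotically indistinguishable. However,
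$$|X_1|-|X|=\frac{|B_1|^2+2\langle X,B_1\rangle}{|X_1|+|X|}=\frac{d+O_{\mathbb P}(d^{5/6})}{2d^{5/6}\,(1+O_{\mathbb P}(d^{-1/2}))}=\zeta+O_{\mathbb P}(1).$$
The density of $|X|$ is unimodal and bounded by $O(d^{-1/3})$, so the distance from $|X|$ to $\zeta\mathbb Z$ tends to infinity in probability. Noise therefore carries almost every input into the next shell. Hence $N_1(\chi)\to1$, whereas $N_1^*\le N_1(1-\chi)\to0$.

Here $|x|$ serves as a clock: noise advances it by much more than it fluctuates. The main difficulty of this paper is to build such a clock from an arbitrary density, whose likelihood may fall at very different speeds in different places.

**Theorem 4.4.** *There is an absolute constant $\theta_0>0$ with the following property. Let $p$ be any density, and suppose that*
$$0<\theta\le\theta_0,\qquad\theta\le|a/b-1|\le1/\theta,\qquad K\ge\theta^{-20}.$$
*Then there are a labeling $Y=\chi(X)$ and classifiers $f,g$, with $f=\chi$ if $a=0$, for which the probabilities of the following four events sum to at most $2\theta$:*

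1. *$f(X_a)\ne Y$;*
2. *$g(X_b)\ne Y$;*
3. *$\chi$ does not have margin $\theta^9\beta\sqrt K$ at $X$;*
4. *$f(X_b)=Y$ and $D((1+\theta)b,2b)\ge K$.*

This holds at every noise level, but it measures irreversibility slightly after time $b$. The distinction matters for few values of $b$, which yields the converse to Theorem 4.1.

**Theorem 4.5.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $p$ be any density, let $0<\varepsilon\le\varepsilon_0$, and put $\tau_\varepsilon=\exp(-\varepsilon^{-43})$. There is a set $\mathcal E\subset(0,\infty)$ such that:*

1. *For each $b_0>0$, the set $\mathcal E\cap[b_0,2b_0]$ is covered by at most $2/\varepsilon$ intervals $[te^{-\varepsilon^2},te^{\varepsilon^2}]$ with $t\in[b_0,2b_0]$.*
2. *Whenever $b\notin\mathcal E$ and $\varepsilon\le|a/b-1|\le1/\varepsilon$, there are a labeling $Y=\chi(X)$ and classifiers $f,g$, with $f=\chi$ if $a=0$, satisfying*
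$$N_a(f)\le\varepsilon,\qquad N_b(g)\le\varepsilon,\qquad\mathbb P\big(f(X_b)=Y,\ X_b\in U_{\tau_\varepsilon}\big)\le2\varepsilon.$$

**Corollary 4.6.** *For all $\delta,\tau\in(0,1)$,*
$$W(\delta)\le w(\tau)+3\delta^\kappa/\tau,\qquad V(\delta)\le v(\tau)+6\delta^\kappa/\tau.$$
*For $a,b,\varepsilon$ as in Theorem 4.5(2),*
$$W(\varepsilon)\ge w(\tau_\varepsilon)-2\varepsilon,\qquad V(\varepsilon)\ge v(\tau_\varepsilon)-5\varepsilon.$$

**Certified risk.** Because the theorems locate the errors, they also determine the worst-case certified risk. Put $q_\tau(x)=\mathbb P(x+B_b\in U_\tau)$. If $N_a(f),N_b^*\le\delta$, Theorem 4.1 gives $\mathbb E(e_f-q_\tau(X))_+\le3\delta^\kappa/\tau$. By Markov's inequality, for all $z\ge0$ and $\xi>0$,
$$R_z(f)\le\mathbb P\big(q_\tau(X)>\Phi(-z)-\xi\big)+3\delta^\kappa/(\tau\xi).$$
The classifier in Theorem 4.5 has $\mathbb E(q_{\tau_\varepsilon}(X)-e_f)_+\le2\varepsilon$. Hence, at all radii simultaneously,
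$$R_z(f)\ge\mathbb P\big(q_{\tau_\varepsilon}(X)\ge\Phi(-z)+\xi\big)-2\varepsilon/\xi.$$

**Testing before training.** The mean $\mathbb Ec(X_b)$ is twice the Bayes error of distinguishing $X_a$ from $X_b$ with equal priors. The mean $\mathbb Er(X_b)$ is twice the Bayes error of recovering the order of a shuffled pair $(X_b,X_{2b})$. Both problems can be generated from unlabeled inputs. Any discriminator with error $e$ on either problem proves that $w(\tau)\ge1-2e/\tau$.

For example, suppose $X\in[0,1]^d$, and guess that the point farther from the center of the cube came second. The increase in squared distance has mean $db$ and variance at most $db+6db^2$. Chebyshev's inequality gives $\mathbb Er(X_b)\le(12+2/b)/d$. At fixed noise, high-dimensional images therefore lie in the irreversible regime.

**Multiple classes.** Split the classes into two groups uniformly at random. Each error survives the split with probability $1/2$, and $N_a$ and $N^*$ cannot increase. So Theorem 4.1 holds for any number of classes with its right side doubled. The lower bounds already hold with two classes.

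## 5 Related Work

The question and the two-parameter setting come from Pal and Sulam (2023). Their theorems on interference distance assert the existence of particular families and are consistent with ours. Our example shows that their dichotomy does not extend to all distributions. Cohen et al. (2019) observed the cost of mismatched training noise experimentally. Gao et al. (2020) showed that augmentation can shrink the set of realizable hypotheses. Mohapatra et al. (2021) analyzed how smoothing shrinks decision regions, and the radial drift in our example is a form of that effect.

Salman et al. (2020) replace retraining by a denoiser. Lange et al. (2026) learn robust classifiers for Gaussian inputs using Ornstein–Uhlenbeck smoothing, which is reversible for those inputs. We know of no earlier characterization of the input distributions that need augmentation.

In domain adaptation, Ben-David et al. (2010) bound the target risk by the source risk, a divergence between the marginals, and the optimal joint error of the two domains. The last term depends on the labels and is usually assumed small. Our $V$ is its worst case for Gaussian noise, and Theorem 3.1 computes it from the marginal.

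Several ideas in the proofs are borrowed. Measuring irreversibility by guessing the direction of time is standard in thermodynamics (Jarzynski, 2011). Our use of reverse hypercontractivity is in the spirit of Liu et al. (2020). Inequality (5) below is a pathwise counterpart of the classical concavity of entropy along the heat flow (see Costa, 1985). The parity construction in Appendix C adapts the marker argument behind Rokhlin's lemma in ergodic theory.

## 6 Conclusion, Limitations and Future Work

For tasks that survive the noise, matched augmentation has a substantial benefit for two reasons only: noisy inputs leave the training distribution, or the noise moves them irreversibly. Both are properties of the unlabeled inputs. Wherever either occurs, some labeling makes augmentation necessary.

The characterization has limits. It is a worst case over labels, so a particular task on irreversible data may not need augmentation. It is exact only as the optimal error tends to zero, and the constants in the converse are far too large for numerical use. Theorem 4.5 excludes a small set of noise levels.

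For $\alpha=0$, the failing classifier is an exact Bayes classifier. For $\alpha>0$, it is only a near-minimizer of the augmented risk. The lower bound on $V$ applies to all classifiers, but an exact minimizer may do better on uncovered inputs. Characterizing that case, and treating non-Gaussian noise, remain open.

## Appendix A. Proofs of the Upper Bounds

Besides the Gaussian Poincaré inequality, the appendices use three published facts.

- **(G1)** If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $I/2$, and $F,G\ge0$, then
$$\mathbb E[F(Z)G(Z')]\ge\big(\mathbb E\sqrt{F(Z)}\big)^2\big(\mathbb E\sqrt{G(Z')}\big)^2.$$
This is the two-function form of reverse hypercontractivity (Borell, 1982).
- **(G2)** For measurable $A$, the function $\Phi^{-1}(P_t\mathbf 1_A)$ is $t^{-1/2}$-Lipschitz or identically $\pm\infty$ (Salman et al., 2019).
- **(G3)** If $A,A'$ have finite volume and are at distance at least $\rho$, then $\langle P_t\mathbf 1_A,\mathbf 1_{A'}\rangle\le e^{-\rho^2/(2t)}\sqrt{|A||A'|}$ (Davies, 1992).

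For integrable $u,u'\ge0$ and $t>0$, define
$$Q_t(u,u')=\iint\min\{u(x),u'(y)\}\,\gamma_t(x-y)\,dx\,dy.$$

**Lemma A.1.**

(a) *For $s\ge0$ and $t>0$, $Q_{s+t}(u,u')\le\int\min(P_su,P_tu')$.*

(b) *If $\int u,\int u'\le1$ and $s,t>0$, then $Q_t(u,u')\le Q_s(u,u)^{\min\{1/2,\,t/s\}}$.*

(c) *If $\{u>0\}$ and $\{u'>0\}$ are at distance at least $\rho$, then $Q_t(u,u')\le e^{-\rho^2/(2t)}(\int u\int u')^{1/2}$.*

*Proof.* With an independent Brownian motion $B'$,
$$Q_{s+t}(u,u')=\int\mathbb E\min\{u(z+B_s),u'(z+B_t')\}\,dz.$$
The expectation of a minimum is at most the minimum of the expectations, which gives (a).

Next put $\hat u(x,\lambda)=\mathbf 1\{u(x)>\lambda\}$. In $L^2(\mathbb R^d\times(0,\infty))$ we have $\Vert\hat u\Vert^2=\int u$ and $Q_t(u,u')=\langle P_t\hat u,\hat u'\rangle$. Under the assumptions of (b),
$$Q_t(u,u')\le\Vert P_t\hat u\Vert=Q_{2t}(u,u)^{1/2}.$$
By Plancherel's theorem, $Q_t(u,u)=\int e^{-t|\omega|^2/2}\,\nu(d\omega)$ for a positive measure $\nu$ of mass at most one. If $s\le2t$, this gives $Q_{2t}(u,u)\le Q_s(u,u)$. If $s>2t$, Hölder's inequality gives $Q_{2t}(u,u)\le Q_s(u,u)^{2t/s}$. This proves (b).

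For (c), apply (G3) at each level $\lambda$, and then Cauchy–Schwarz in $\lambda$. ∎

**Proof of Theorem 4.1.** Put $h=|a-b|$ and $m_k=\min(p_{b,k},p_{a,1-k})$. Pointwise,
$$c\,p_{b,k}\le\min(p_{b,k},p_a)\le p_{a,k}+m_k.$$
Multiply by $r\le1$, integrate over $\{f\ne k\}$, and sum over $k$. The left side of the theorem is then at most $N_a(f)+\sum_k\int m_kr$.

Since $m_k\le p_b$, the definition of $r$ and Lemma A.1(b),(a) give
$$\int m_kr\le Q_b(m_k,p_b)\le Q_h(m_k,m_k)^\kappa\le\Big(\int\min(m_k,P_hm_k)\Big)^\kappa.$$
If $a<b$, then $m_k\le p_{b,k}$ and $P_hm_k\le p_{b,1-k}$. If $a>b$, then $m_k\le p_{a,1-k}$ and $P_hm_k\le p_{a,k}$. In both cases the last integral is at most $N^*_{\max(a,b)}$. ∎

**Proof of Proposition 4.2.** If $f_0(y)=1-k$ and $p(x)\le Mp(y)$, then $p_{0,k}(x)\le2Mp_{0,1-k}(y)$. So the errors with $p(X)\le Mp(X_b)$ have probability at most
$$\sum_kQ_b(p_{0,k},2Mp_{0,1-k})\le\sum_k\int\min(p_{b/2,k},2Mp_{b/2,1-k})\le(1+2M)N^*_{b/2}.$$
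Finally $N^*_{b/2}\le N^*_b$, because adding independent noise cannot lower the Bayes error. ∎

**Proof of Proposition 4.3.** Let $u_k$ be $p$ restricted to the points where $\chi=k$ with margin $\rho$, and let $u_k'=e^Kp_b\mathbf 1\{\chi\ne k\}$. The probability in question is at most $\sum_kQ_b(u_k,u_k')$. Apply Lemma A.1(c) and Cauchy–Schwarz, using $\sum_k\int u_k\le1$ and $\sum_k\int u_k'=e^K$. ∎

## Appendix B. The Likelihood Along a Noise Path

For every probability density $q$ and all $0\le s\le t$,
$$\mathbb E\frac{q(X_t)}{p_s(X_s)}=\int_{\{p_s>0\}}P_{t-s}q\le1.\tag{2}$$
Taking $q=p_t$ shows that the likelihood rarely rises:
$$\mathbb P(D(s,t)<-\lambda)\le e^{-\lambda}.\tag{3}$$

The next lemma compares two independent continuations of the path. It then deduces that the fall in likelihood rarely accelerates.

**Lemma B.1.** *For every probability density $q$, $t\ge0$ and $\eta>0$,*
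$$\mathbb E\big[P_\eta(p_{t+\eta}^{-1/2})(X_t)\ P_{4\eta}(q^{1/2})(X_t)\big]\le1.\tag{4}$$
*If $t>4\eta$, then*
$$\mathbb E\exp\Big(\tfrac12\big[D(t,t+\eta)-D(t-4\eta,t)\big]\Big)\le1.\tag{5}$$

*Proof.* Given $X_t$, the normalized increments $X_{t+\eta}-X_t$ and $X_{t+4\eta}-X_t$ have correlation $1/2$. By (G1), the product in (4) is at most
$$\Big(\mathbb E\big[q(X_{t+4\eta})/p_{t+\eta}(X_{t+\eta})\,\big|\,X_t\big]\Big)^{1/2}.$$
Jensen's inequality and (2) prove (4).

Now take $q=p_{t-4\eta}$. Bayes' rule gives
$$P_{4\eta}(q^{1/2})(X_t)=e^{L_t}\,\mathbb E[e^{-L_{t-4\eta}/2}\mid X_t].$$
The other factor in (4) equals $\mathbb E[e^{-L_{t+\eta}/2}\mid X_t]$. Past and future are independent given $X_t$, so (4) becomes
$$\mathbb E\exp\big(L_t-\tfrac12L_{t-4\eta}-\tfrac12L_{t+\eta}\big)\le1,$$
which is (5). ∎

**Lemma B.2.** *Let $0<s<t$, $M\ge1$, $\lambda>0$, and $[s',t']\subset[s,s+M(t-s)]$. Then*
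$$\mathbb P\big(D(s',t')>3M^4(D(s,t)_++\lambda)\big)\le3M^4e^{-\lambda/2}.$$

*Proof.* Put $t_i=s+(5/4)^i(t-s)$ and $D_i=D(s,t_i)$. Let $n\ge0$ be least with $(5/4)^n\ge M$. Since $(5/4)^4>2$, we have $2^n\le2M^4$.

By (5) with $\eta=(t_i-s)/4$, the inequality $D_{i+1}\le2D_i+\lambda$ fails with probability at most $e^{-\lambda/2}$. By (3), the same is true of each of $D(s,s')\ge-\lambda$ and $D(t',t_n)\ge-\lambda$. When all $n+2\le3M^4$ of these inequalities hold,
$$D(s',t')\le D_n+2\lambda\le2^n(D_0+\lambda)+\lambda\le3M^4\big((D_0)_++\lambda\big).\qquad∎$$

## Appendix C. Proof of Theorem 4.4

Rescale so that $b=1$. Throughout, $\theta$ is smaller than a suitable absolute constant and $K\ge\theta^{-20}$. Write $\mathcal A=\{D(1+\theta,2)\ge K\}$.

We first convert a drop in likelihood into a change in a slowly varying function of the input.

**Lemma C.1.** *For every $T\ge1+\theta$ there are finitely many functions $\phi_i:\mathbb R^d\to[0,1]$ with $\sum_i\operatorname{Lip}(\phi_i)\le\theta^{-3}K^{-1/2}$ such that*
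$$\mathbb P\big(\mathcal A\text{ holds, and no }i\text{ has }\phi_i(X_1)=0\text{ and }\phi_i(X_T)=1\big)\le\theta^4.$$

*Proof.* Put
$$\eta=\frac\theta{20},\qquad\lambda=\frac{\theta^4K}{432},\qquad G=D(1+4\eta,T),\qquad\ell=\log\frac{p_{1+\eta}+p_{T+\eta}}2.$$
For $t\in\{1,T\}$, let $\nu_t$ be the law of $\ell(X_t+B'_\eta)$ given the path of $X$, where $B'$ is an independent Brownian motion.

**The two laws are separated.** Apply Lemma B.2 with $s=1+4\eta$, $t=T$ and $M=2/\theta$. Outside an event of probability $48\theta^{-4}e^{-\lambda/2}$, the event $\mathcal A$ implies $G\ge8\lambda$.

We have $T-16\eta\ge1+4\eta$. So (5) and (3) show that, outside an event of probability $2e^{-\lambda/2}$,
$$D(T,T+4\eta)\le D(T-16\eta,T)+\lambda\le G+2\lambda.$$

For $t\in\{1,T\}$ we have $e^\ell\ge p_{t+\eta}/2$. Hence (4) with $q=p_{t+4\eta}$ gives
$$\mathbb E\int e^{(L_{t+4\eta}-x)/2}\,\nu_t(dx)\le\sqrt2.$$
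Also, (2) with $q=e^\ell$ and Jensen's inequality give
$$\mathbb E\int e^{(x-L_T)/2}\,\nu_T(dx)\le1.$$
Outside an event of probability $4e^{-\lambda/2}$, all three integrals are at most $e^{\lambda/2}$.

Let $G_j=8\lambda4^j$, and choose a finite $J$ with $\mathbb P(G\ge G_{J+1})\le\theta^5$. No bound below depends on $J$. Call a path in $\mathcal A$ *good* if $G<G_{J+1}$ and it avoids the three exceptional events above.

On a good path, apply Markov's inequality to the three integrals with deviation $G/4$. We have $e^{\lambda/2-G/8}\le e^{-G/16}$, $L_{1+4\eta}=L_T+G$ and $L_{T+4\eta}\ge L_T-5G/4$. Therefore
$$\nu_1\big((L_T+\tfrac34G,\infty)\big)\ge\tfrac12,\qquad\nu_T\big([L_T-\tfrac32G,\ L_T+\tfrac14G]\big)\ge1-2e^{-G/16}.\tag{6}$$

**A random test at each scale.** For $0\le j\le J$, cut the real line into cells of length $12G_j$ with a uniformly random offset. Select each cell independently with probability $1/2$. Let $A$ be the set of $x$ for which $\ell(x)$ lies in a selected cell. Let $\phi$ be the function
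$$\frac4{\sqrt{G_j}}\big(\Phi^{-1}(P_\eta\mathbf 1_A)-1\big)$$
clipped to $[0,1]$. By (G2), $\operatorname{Lip}(\phi)\le4/\sqrt{\eta G_j}$.

Fix a good path and the index $j$ with $G_j\le G<4G_j$. With probability at least $1/24$, a cell boundary falls in $(L_T+G/4,\ L_T+3G/4)$. The cell just below it has length greater than $3G$, so it contains the second interval in (6). This cell is selected with probability $1/2$.

The other cells carry $\nu_1$-mass at least $1/2$. Their selections are independent of the first cell's, and reversing them all preserves their law. So with probability at least $1/2$, at least half of that mass is unselected.

Altogether, with probability at least $1/96$,
$$P_\eta\mathbf 1_A(X_1)\le\tfrac34,\qquad P_\eta\mathbf 1_A(X_T)\ge1-2e^{-G_j/16}.$$
The first inequality gives $\phi(X_1)=0$, since $\Phi^{-1}(3/4)<1$. The second gives $\phi(X_T)=1$. Indeed, $\Phi(-1-\sqrt x/4)=e^{-(1+o(1))x/32}\ge2e^{-x/16}$ for large $x$, and $G_j\ge\theta^{-16}/54$.

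**Repetition.** Take $k=\lceil480\log(1/\theta)\rceil$ independent tests at each scale. Their Lipschitz constants sum to at most
$$8k/\sqrt{8\eta\lambda}=O\big(\theta^{-5/2}\log(1/\theta)\,K^{-1/2}\big)\le\theta^{-3}K^{-1/2}.$$
On a good path, all tests fail with probability at most $(95/96)^k\le\theta^5$. Averaged over the tests, the probability in the lemma is therefore at most
$$(48\theta^{-4}+6)e^{-\lambda/2}+2\theta^5\le\theta^4.$$
Some realization of the tests satisfies this bound. ∎

We now construct the labels. Put $h=|a-1|\in[\theta,1/\theta]$ and $H=\lceil\theta^{-2}\rceil$. Pool the families from Lemma C.1 for $T=1+nh$, $1\le n\le H$. The pooled family $(\phi_i)_{i\in I}$ satisfies
$$\Lambda:=\sum_i\operatorname{Lip}(\phi_i)\le2\theta^{-5}K^{-1/2}\le2\theta^5.$$

**Signatures.** Draw independent thresholds $\xi_i$ uniformly from $(0,1)$, and define
$$\sigma_t(x)=\big(\mathbf 1\{P_t\phi_i(x)>\xi_i\}\big)_{i\in I}\in\{0,1\}^I.$$
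Given $X$, the variable $P_t\phi_i(X_s)$ has mean $P_{s+t}\phi_i(X)$. By the Gaussian Poincaré inequality, its variance is at most $s\operatorname{Lip}(\phi_i)^2$. A uniform threshold separates two numbers in $[0,1]$ with probability equal to their distance. Hence
$$\mathbb P\big(\sigma_t(X_s)\ne\sigma_{s+t}(X)\big)\le\Lambda\sqrt s.\tag{7}$$
We use (7) for $O(\theta^{-2})$ pairs $(s,t)$, always with $s\le1+Hh\le3\theta^{-3}$. The total failure probability is $O(\theta^{3/2})$.

**A parity that changes at each step.** Mark each element of $\{0,1\}^I$ independently with probability $\theta$. In a sequence of signatures $(s_0,\dots,s_{2H})$, call an index $n\le H$ a *stop* if $s_n$ is marked or $s_n\in\{s_{n+1},\dots,s_{n+H}\}$. Let $\Pi(s_0,\dots,s_{2H})$ be the parity of the first stop, or $0$ if there is none.

For any fixed $s_0,\dots,s_{2H+1}$ with $s_0\notin\{s_1,\dots,s_H\}$,
$$\mathbb P\big(\Pi(s_0,\dots,s_{2H})=\Pi(s_1,\dots,s_{2H+1})\big)\le\theta+(1-\theta)^H.\tag{8}$$
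To see this, note that index $0$ is a stop with probability $\theta$. If two of $s_1,\dots,s_H$ coincide, one of the indices $1,\dots,H$ is a stop. If they are distinct, one of them is marked except with probability $(1-\theta)^H$. When the first stop lies in $\{1,\dots,H\}$, shifting the sequence lowers it by one and changes the parity.

**The labeling and the classifiers.** Put $m=\max(a,1)$ and define
$$F_t(x)=\Pi\big(\sigma_t(x),\sigma_{t+h}(x),\dots,\sigma_{t+2Hh}(x)\big),\qquad\chi=F_m,\quad f=F_{m-a},\quad g=F_{m-1}.$$
If $a=0$, then $f=\chi$. By (7), except with probability $O(\theta^{3/2})$,
$$f(X_a)=g(X_1)=F_m(X)=Y,\qquad f(X_1)=F_{m-a+1}(X).\tag{9}$$
This bounds the probabilities of events 1 and 2.

For event 3, let $\rho=\theta^9\sqrt K$. The $i$th bit of $\sigma_t$ is constant on the ball of radius $\rho$ about $X$ unless $\xi_i$ lies within $\rho\operatorname{Lip}(\phi_i)$ of $P_t\phi_i(X)$. So event 3 has probability at most $(2H+1)\cdot2\rho\Lambda=O(\theta^2)$.

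For event 4, Lemma C.1 shows that on $\mathcal A$, except with probability $H\theta^4$, the signature $\sigma_0(X_1)$ differs from every $\sigma_0(X_{1+nh})$ with $1\le n\le H$. By (7), at an additional cost of $O(\theta^{3/2})$,
$$\sigma_1(X)\notin\{\sigma_{1+h}(X),\dots,\sigma_{1+Hh}(X)\}.$$
The marks are independent of the signatures. So (8) gives $F_1(X)\ne F_{1+h}(X)$ at a further cost of $\theta+e^{-1/\theta}$. Since $\{m,m-a+1\}=\{1,1+h\}$, equation (9) then yields $f(X_1)\ne Y$.

Averaged over thresholds and marks, the four probabilities sum to at most $\theta+O(\theta^{3/2})\le2\theta$. Fix a realization for which the sum is at most $2\theta$. ∎

## Appendix D. Proof of Theorem 4.5

Put $\theta=\varepsilon^2$, $K=\theta^{-20}$, $K'=\theta^{-21}$ and $\tau=\tau_\varepsilon$.

**The exceptional noise levels.** Define
$$E_b=\{D(b,2b)>K',\ D((1+\theta)b,2b)<K\},\qquad\mathcal E=\{b:\mathbb P(E_b)>\varepsilon\}.$$
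Suppose $(1+\theta)b\le b'\le2b$. Apply Lemma B.2 with $s=(1+\theta)b$, $t=2b$, $[s',t']=[b',2b']$, $M=6$ and $\lambda=K$. Since $K'\ge6^5K$ for small $\varepsilon$,
$$\mathbb P(E_b\cap E_{b'})\le3\cdot6^4e^{-K/2}.$$

Now take points $b_1<\dots<b_n$ in $[b_0,2b_0]$ with successive ratios at least $1+\theta$. Then $n\le2/\theta$, and Bonferroni's inequality gives
$$\sum_i\mathbb P(E_{b_i})\le1+3\cdot6^4n^2e^{-K/2}\le2.$$
So at most $2/\varepsilon$ of these points lie in $\mathcal E$. A maximal such subset of $\mathcal E\cap[b_0,2b_0]$ supplies the cover in part 1.

**Small reversibility forces a drop in likelihood.** Let $u=p_b\mathbf 1\{r\le\sqrt\tau\}$. The definition of $r$ gives $Q_b(u,u)\le\int ur\le\sqrt\tau$. By Lemma A.1(b),
$$\mathbb P\big(r(X_b)\le\sqrt\tau,\ D(b,2b)\le K'\big)\le e^{K'}Q_b(u,p_{2b})\le e^{K'}\tau^{1/4}\le\theta.\tag{10}$$
The last step uses $K'=\varepsilon^{-42}$ and $\tau=\exp(-\varepsilon^{-43})$.

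**Adding the uncovered inputs.** Let $b\notin\mathcal E$, and take $\chi,f,g$ from Theorem 4.4. Put $S=\{c\le\sqrt\tau\}$, so that $\mathbb P(X_a\in S)\le\sqrt\tau$. Define $\tilde f=1-g$ on $S$ and $\tilde f=f$ elsewhere. Then $N_a(\tilde f)\le2\theta+\sqrt\tau$ and $N_b(g)\le2\theta$.

Suppose that $\tilde f(X_b)=Y$ and $X_b\in U_\tau$. If $X_b\in S$, then event 2 of Theorem 4.4 occurs. Otherwise $r(X_b)\le\sqrt\tau$ and $f(X_b)=Y$, so one of three events occurs: the event in (10), the event $E_b$, or event 4 of Theorem 4.4. The total probability is at most $3\theta+\varepsilon$.

If $a=0$, replace the labeling by $\tilde f$. This changes $Y$ with probability at most $\sqrt\tau$. In either case, $\tilde f$ and $g$ satisfy part 2 when $\varepsilon$ is small. ∎

## Appendix E. Proofs of Corollary 4.6 and the Main Results

**Proof of Corollary 4.6.** If $N_a(f),N_b^*\le\delta$, the right side of Theorem 4.1 is at most $3\delta^\kappa$. Errors outside $U_\tau$ therefore have probability at most $3\delta^\kappa/\tau$, which gives the upper bound on $W$. The lower bound on $W$ is immediate from Theorem 4.5.

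For classifiers $f,g$, put
$$\Gamma=\int_{\{f\ne g\}}\min(p_a,p_b)=\mathbb E\big[c(X_b)\mathbf 1\{f(X_b)\ne g(X_b)\}\big].$$
Then
$$\Big|\inf_F\,[N_a(F)+N_b(F)]-\Gamma\Big|\le N_a(f)+N_b(g).\tag{11}$$
For the upper estimate in (11), take $F=f$ where $p_a>p_b$ and $F=g$ elsewhere. For the lower estimate, note that wherever $f\ne g$, any $F$ disagrees with one of them.

If $N_a^*,N_b^*\le\delta$, let $f,g$ be the two Bayes classifiers. Theorem 4.1 gives $\Gamma\le v(\tau)+\delta+3\delta^\kappa/\tau$. For the classifiers of Theorem 4.5, the inclusion $\{r\le\tau_\varepsilon\}\subset U_{\tau_\varepsilon}$ gives $\Gamma\ge v(\tau_\varepsilon)-3\varepsilon$. Both bounds on $V$ now follow from (11). ∎

**Proof of Theorem 3.1.** For "$\le$", use the upper bounds of Corollary 4.6. Take $\limsup_n$, then let $\delta\downarrow0$, and then $\tau\downarrow0$.

For "$\ge$", let $\varepsilon_j=2^{-j}\varepsilon_0$. For each $j$ and each interval $[2^i,2^{i+1}]$, Theorem 4.5 covers the exceptional set of the $n$th density using at most $2/\varepsilon_j$ centers. By a diagonal argument, pass to a subsequence along which all these centers converge.

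Around the limiting centers, take intervals of twice the original logarithmic width. For fixed $i$ and $j$, they contain the exceptional sets in $[2^i,2^{i+1}]$ for all large $n$, and their total logarithmic length is at most $8\varepsilon_j$. By the Borel–Cantelli lemma, almost every $b$ lies in these intervals for only finitely many $j$.

Fix such a $b$ and any $a\ne b$. For every large $j$, the lower bounds of Corollary 4.6 hold with $\varepsilon=\varepsilon_j$ for all large $n$. Take $\limsup_n$ and then let $j\to\infty$. ∎

**Proof of Theorem 3.2.** Part 1 is Proposition 4.3 with $K=MK_n$.

For part 2, put $K=K_n/(2M)$. Choose $\theta_n\to0$ slowly enough that $K\ge\theta_n^{-20}$ and $\theta_n^9\beta\sqrt K\ge\rho_n$ for large $n$. By (3), except with probability $e^{-K}$,
$$D((1+\theta_n)b,2b)\ge D(3b/2,2b)-K.$$
The right side is at least $K$ with probability tending to one. Theorem 4.4 with $a=0$ now supplies the required labelings. ∎
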